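# Fairness-Aware PAC Learning from Audited Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness guarantee is only as reliable as the data behind it. If a fraction $\alpha$ of the training set is forged, an unfairness of order $\alpha/p$ against a group of frequency $p$ can persist at every sample size. We determine the cost of removing it when the learner can *audit* records, that is, check whether they are genuine. We give a two-round procedure that audits $\alpha n+o(n)$ of the $n$ records, about one per forgery, and restores clean-data convergence rates on all protected groups at once. The groups may overlap arbitrarily and may consist mostly of forgeries, and their number enters only logarithmically. The procedure knows neither $\alpha$ nor the hypothesis space. We also prove matching lower bounds: for VC dimension $d$ and small target unfairness $\gamma$, the optimal number of audits is $\Theta(\alpha d/(p\gamma^2))$, up to a logarithmic term added to $d$. This is $\alpha$ times the sample complexity on clean data. The saving can vanish entirely if audits are replaced by a trusted dataset, if they must be chosen in one round, or if the adversary selects the records it overwrites.

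## 1. Introduction

Classifiers that make decisions about people are often required to treat protected groups equally. The requirement is checked on training data, which may come from surveys, crowdsourcing or the web and may contain fabricated records.

Konstantinov and Lampert (2022) showed that this is a fundamental obstacle. Under malicious noise of rate $\alpha$, every learner can be forced into an excess unfairness of order $\min\{1,\alpha/p\}$, where $p$ is the frequency of the rarer group. They concluded that fairness may require stricter data collection, and pointed to small trusted datasets as a possible remedy.

This leaves open how much checking is needed, and which records should be checked. The second question is hard when many overlapping groups are protected. The adversary can spend its whole budget on one small group, and the dataset need not show which one.

**Contributions.** We study these questions in the model of Konstantinov and Lampert, extended by the ability to ask whether a record is genuine.

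Our main result is that *about one audit per forgery removes the statistical effect of the corruption*. For any finite family $\mathcal G$ of groups of frequency at least $p$, our procedure makes
$$\alpha n+O\Big(\sqrt{n\log(n|\mathcal G|/\delta)/p}\Big)$$
audits in expectation and reweights the data. With probability $1-\delta$, the reweighted data then has the uniform convergence rate of $n$ clean examples within every group. This holds for any VC class, which the auditor need not know. The procedure does not try to find all forgeries, and it may leave most of them undetected.

We also determine the optimal number of audits. Let $d$ bound both the VC dimension and $\log|\mathcal G|$. For unfairness $\gamma$ below the $\alpha/p$ barrier, this number is of order
$$\frac{\alpha d}{p\gamma^2}+\frac{\kappa d}{\gamma},$$
where $\kappa\le 1/p$ is an effective number of groups. For $d\ge\log(1/(p\gamma))$, the first term is tight up to constants and the second up to a factor $\log\kappa$. The first term dominates for two groups, and for every family once $\gamma\le\alpha$. The lower bounds hold even for improper, randomized classifiers.

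Finally, we identify three conditions on which the saving depends.

- *The checked records must come from the corrupted dataset.* In the worst case, a separate trusted sample must be large enough to train on by itself.
- *Two rounds are needed.* With one round, the entire factor $\alpha$ can be lost.
- *The adversary must not choose what it overwrites.* Konstantinov and Lampert asked whether nasty noise makes fair learning harder than malicious noise. Measured in audits, it does, by a factor $1/\alpha$.

## 2. Related work

We know of no earlier bounds on the number of verifications needed for fair learning from corrupted data. The closest work falls into three areas.

**Fairness and data corruption.** Malicious noise is due to Valiant (1985). Kearns and Li (1993) and Blanc (2026) determined its effect on accuracy, and Bshouty et al. (2002) introduced nasty noise. Konstantinov and Lampert (2022) and Celis et al. (2021) proved limits on fair learning under corruption. Blum et al. (2024) reduce the accuracy loss by randomizing the classifier, but impose fairness on the corrupted distribution. Hu et al. (2024) bound the harm to each group by the corruption inside that group. These guarantees all retain an error term that depends on the amount of corruption. Trusted datasets are used by Charikar et al. (2017) and, for fairness, by Roh et al. (2020). Fairness over large families of groups goes back to Kearns et al. (2018) and Hébert-Johnson et al. (2018).

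**Verification of records.** Gouleakis et al. (2018) use the same kind of oracle to certify or correct the value of a given function of a dataset. Black and Ye (2025) use it for distribution testing. We require uniform convergence over a hypothesis space, within many groups simultaneously.

**Sampling design.** Pilot samples and inverse probability weights are classical (Neyman, 1938; Horvitz and Thompson, 1952). For a few disjoint groups, our procedure plays the role of ordinary stratified sampling, and its new content concerns overlap. Zrnic and Candès (2024) and Kluger and Bates (2026) optimize labeling for a given estimand, and Ma and Candès (2026) also treat a pair of overlapping subgroups. Noarov et al. (2025) assign treatments adaptively with a variance guarantee on each of several overlapping groups, with regret growing as $\sqrt{|\mathcal G|}$. Our scoring rule adapts Winnow (Littlestone, 1988), using the importance-weighted updates of Auer et al. (2002).

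## 3. Preliminaries

### 3.1 Fairness-aware learning

Let $\mathcal Z=\mathcal X\times A\times\{0,1\}$, where $A$ is a finite set of attribute values, and let $\mathbb P$ be the clean distribution of $Z=(X,A,Y)$. A classifier is a map $h:\mathcal X\to[0,1]$, read as an acceptance probability. Its risk is $\mathcal R(h)=\mathbb E|h(X)-Y|$. The hypothesis space $\mathcal H$ consists of $\{0,1\}$-valued classifiers and has VC dimension at most $d$, where $d\geq1$.

A *group* is a subset of $\mathcal Z$. For a finite family $\mathcal G$ of groups, the unfairness of $h$ is
$$\mathcal D(h)=\max_{g,g'\in\mathcal G}\big|\mathbb E[h(X)\mid g]-\mathbb E[h(X)\mid g']\big|.$$
The groups $\{A=a\}$ give demographic parity, and the groups $\{A=a,Y=1\}$ give equal opportunity.

The learner is given *declared sizes* $p_g$, and we consider only distributions with $\mathbb P(g)\ge p_g\ge p>0$ for all $g\in\mathcal G$. We call $(\mathcal H,\mathcal G,(p_g))$ a *problem*. Put $\mathcal G^+=\mathcal G\cup\{\mathcal Z\}$, $p_{\mathcal Z}=1$ and $K=|\mathcal G^+|$, and define
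$$\kappa(\mathbb P)=\mathbb E\max_{g\in\mathcal G^+:\,Z\in g}\frac1{p_g}.$$
This is a total sensitivity in the sense of Langberg and Schulman (2010). We always have $\kappa(\mathbb P)\le1/p$. If the declared sizes are exact, then also $\kappa(\mathbb P)\le K$.

Logarithms are natural, and $c,C$ denote positive universal constants. We make the usual measurability assumptions on function classes.

### 3.2 Learning against an adversary with audits

We use the malicious adversary of Konstantinov and Lampert (2022), of power $\alpha<1/2$.

- A clean sample $Z_1^c,\dots,Z_n^c$ is drawn i.i.d. from $\mathbb P$.
- Each index is marked independently with probability $\alpha$. We write $\phi_i=1$ if $i$ is marked and call that record *forged*. Otherwise $\phi_i=0$ and the record is *genuine*.
- The adversary replaces the marked records arbitrarily. It knows $\mathbb P$, the whole clean sample and the learner, but not the learner's random coins.
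- The learner receives the result, $S^p=(Z_1,\dots,Z_n)$.

An *audit* of record $i$ reveals $\phi_i$. Audits may be chosen adaptively, and a *round* is a batch of audits chosen together. A *trusted example* is a fresh draw from $\mathbb P$. Learners have no trusted examples unless we say so.

### 3.3 Audit complexity

A learner is *$\gamma$-successful* if, for every $\mathbb P$, every adversary of power $\alpha$ and every $h^*\in\mathcal H$ with $\mathcal D(h^*)=0$, its output satisfies
$$\mathbb E\,\mathcal R(\widehat h)\le\mathcal R(h^*)+\gamma\qquad\text{and}\qquad\mathbb E\,\mathcal D(\widehat h)\le\gamma .$$
The learner may choose any sample size $n$ and may output any classifier. This weak requirement makes the lower bounds stronger. Our upper bounds use classifiers from $\mathcal H$, and Theorem 4 does not assume that a perfectly fair one exists.

Consider all problems with $\mathrm{VC}(\mathcal H)\le d$, $\log|\mathcal G|\le d$ and declared sizes at least $p$. The *audit complexity* $m^*(\alpha,p,\kappa,d,\gamma)$ is the infimum of the numbers $m$ such that each of these problems has a $\gamma$-successful learner making at most $m$ audits in expectation whenever $\kappa(\mathbb P)\le\kappa$.

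Forgeries change each empirical count by at most $\sum_i\phi_i$, so no audits are needed when $\gamma\ge C\alpha/p$. The lower bounds therefore concern the range
$$0<\gamma\le 2^{-7}\min\{1,\alpha/p\}.\tag{1}$$

## 4. Lower bounds

We assume (1) throughout this section. **The proofs are in Appendix A.**

### 4.1 Audits and trusted examples

**Theorem 1.** *Let $p\le1/4$. Consider two groups, the smaller of frequency $p$, under either demographic parity or equal opportunity. There is a problem with a finite $\mathcal H$ of VC dimension $d$ for which every $\gamma$-successful learner using at most $m$ audits and $t$ trusted examples in expectation satisfies*
$$t+\frac m\alpha\ \ge\ 2^{-16}\,\frac{d}{p\gamma^2}.$$
*The declared sizes are exact for the hard distributions.*

The proof combines the method of induced distributions (Kearns and Li, 1993) with that of Assouad (1983). We hide $d$ signs in the distribution of the minority, so that every accurate and fair classifier must correlate with them. The adversary makes the corrupted data independent of the signs. A trusted example then carries $O(p\gamma^2)$ information about them, and an audit carries $O(p\gamma^2/\alpha)$.

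**Discussion.** With $m=0$, the learner needs $\Omega(d/(p\gamma^2))$ trusted examples. This is the order required with no corrupted data at all. In the worst case, then, a small trusted dataset does not get past the $\alpha/p$ barrier. The theorem does leave room for an audit to be worth $1/\alpha$ trusted examples, and Section 5 shows that it is.

### 4.2 Many groups

With many groups, the learner must also find out where the attack took place. This cost does not decrease with $\alpha$.

**Theorem 2.** *Let $\ell\ge1$ and $J\ge2$ be integers with $Jp\le1/4$. There is a problem with $\mathrm{VC}(\mathcal H)\le\ell$ and $|\mathcal G|=J^\ell+1$ for which every $\gamma$-successful learner makes at least*
$$2^{-18}\,\frac{\ell J}{\gamma}$$
*audits in expectation, for some adversary and some $\mathbb P$ with $\kappa(\mathbb P)\le2J+2$.*

### 4.3 One round of audits, and nasty noise

A *nasty* adversary chooses the marked indices after seeing the clean sample, subject to their number having distribution $\mathrm{Bin}(n,\alpha)$.

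**Theorem 3.** *There are demographic parity problems with $\mathrm{VC}(\mathcal H)=d$ for which the following hold.*

*(a) Let $\alpha\le p\le1/12$. With at most $1/p$ disjoint groups, a $\gamma$-successful learner that audits in one round needs $2^{-20}\alpha d/(p^2\gamma^2)$ audits in expectation.*

*(b) Let $p\le\min\{\alpha,1/4\}$. With two groups and a nasty adversary, a $\gamma$-successful learner needs $2^{-16}d/(p\gamma^2)$ audits in expectation. This holds even if an audit also restores the overwritten record.*

At $\alpha=p$, both bounds have the order of the clean-data sample complexity.

## 5. Upper bounds

We now give the auditing procedure and its guarantees. **The proofs are in Appendix B**, and Section 5.3 outlines them.

### 5.1 Recovering the clean-data rates

The procedure has a parameter $\rho_g\in(0,1]$ for each $g\in\mathcal G^+$. Write $i\in g$ when $Z_i\in g$, and put $\rho_i=\max_{g\ni i}\rho_g$ and $\eta_g=\rho_g^2/2$. Sums and maxima over groups range over $\mathcal G^+$.

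1. **Pilot round.** Audit each record $i$ independently with probability $\rho_i$.
2. **Scoring.** Start with $W_g=\eta_g/K$. For $i=1,\dots,n$, set
$$s_i=\sum_{g\ni i}W_g,\qquad \pi_i=\min\{1,\max\{\rho_i,s_i\}\}.$$
If $i$ was audited in the pilot, then update every $g\ni i$ by
$$W_g\leftarrow W_g\Big(1+\frac{\eta_g}{\rho_i}\Big(\frac{\phi_i}{\pi_i}-1\Big)\Big).$$
3. **Main round.** Draw independent $I_i\sim\mathrm{Bernoulli}(\pi_i)$, and audit the records with $I_i=1$.
4. **Output.** Return the weights $w_i=1-\phi_iI_i/\pi_i$.

The procedure takes $O(nK)$ operations and looks only at group memberships and audit results. A forgery caught in the main round gets a nonpositive weight, which compensates for those that were missed.

For $f:\mathcal Z\to\{0,1\}$, we estimate $\mathbb P(f\mid g)=\mathbb E[f(Z)\mid g]$ by
$$\widehat{\mathbb P}(f\mid g)=\frac{\sum_{i\in g}w_if(Z_i)}{\sum_{i\in g}w_i}.$$
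The ratio is clipped to $[0,1]$, and is set to $0$ if its denominator is not positive. Substituting these estimates into the definitions of risk and unfairness gives $\widehat{\mathcal R}$ and $\widehat{\mathcal D}$.

**Theorem 4.** *Let $\delta\in(0,1)$, $\Lambda=\log(3Kn/\delta)$ and $\rho_g=\min\{1,\sqrt{\Lambda/(np_g)}\}$. For every $\mathbb P$ and every malicious adversary of power $\alpha<1/2$, the following hold.*

*(a) The expected number of audits is at most*
$$1+\min\Big\{\alpha n+2\sqrt{n\Lambda/p},\ \ 2\alpha n+2\sqrt{\kappa(\mathbb P)\,n\Lambda}\Big\}.$$

*(b) Fix any class $\mathcal F\subseteq\{0,1\}^{\mathcal Z}$ of VC dimension at most $d$. With probability at least $1-\delta$,*
$$\big|\widehat{\mathbb P}(f\mid g)-\mathbb P(f\mid g)\big|\le C\sqrt{\frac{d+\Lambda}{n\,\mathbb P(g)}}\qquad\text{for all }f\in\mathcal F,\ g\in\mathcal G^+ .$$

*(c) With probability at least $1-\delta$, for all $\lambda\ge0$, every minimizer $\widehat h$ of $\widehat{\mathcal R}+\lambda\widehat{\mathcal D}$ over $\mathcal H$ satisfies*
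$$(\mathcal R+\lambda\mathcal D)(\widehat h)\le\inf_{h\in\mathcal H}(\mathcal R+\lambda\mathcal D)(h)+C\sqrt{\frac{d+\Lambda}{n}}+C\lambda\sqrt{\frac{d+\Lambda}{np}} .$$

For two groups, Konstantinov and Lampert (2022) bound the same excess by sampling terms of this form plus $O(\alpha+\lambda\alpha/p)$, and show that the latter is unavoidable without audits. Part (c) removes it. No bound in (b) or (c) involves $\alpha$, even when $\alpha$ is much larger than $\mathbb P(g)$.

### 5.2 The optimal number of audits

For a fixed target $\gamma$, large groups can be piloted more sparsely.

**Theorem 5.** *For every problem and every $\gamma\in(0,1)$, there is a $\gamma$-successful learner that audits in two rounds, returns a classifier from $\mathcal H$ and does not know $\alpha$. Its expected number of audits is at most*
$$C\Big(d+\log\frac{K}{p\gamma}\Big)\Big(\frac{\alpha}{p\gamma^2}+\frac{\kappa(\mathbb P)}{\gamma}\Big).$$

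**Corollary 6.** *Assume (1), $d\ge\log(1/(p\gamma))$ and $6\le\kappa\le1/(2p)$. Then*
$$c\,d\Big(\frac{\alpha}{p\gamma^2}+\frac{\kappa}{\gamma\log\kappa}\Big)\ \le\ m^*(\alpha,p,\kappa,d,\gamma)\ \le\ C\,d\Big(\frac{\alpha}{p\gamma^2}+\frac{\kappa}{\gamma}\Big).$$
*In particular, $m^*=\Theta(\alpha d/(p\gamma^2))$ whenever $\gamma\le\alpha$ or $\kappa=O(1)$.*

### 5.3 Sketch of the upper bounds proofs

Suppose that a fraction $q$ of $N$ records is forged, and that we audit each record with probability $q$. The expected cost is $qN$, the number of forgeries. The sum of the weights has variance $qN(1/q-1)=(1-q)N$, the number of genuine records. This is the scale of the sampling variance that clean data has anyway.

With overlapping groups, there is no single rate $q$ to use. Auditing each group at its own forgery rate is too costly. For example, many groups may share one small, entirely forged core, so that all of them look heavily corrupted. Nor can we estimate a rate on every intersection of groups, since the intersections may be single records.

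The following lemma recovers both properties regardless. Fix the dataset and the marks, and let
$$k=\sum_i\phi_i,\qquad c_g=\sum_{i\in g}(1-\phi_i),\qquad V_g=\sum_{i\in g}\phi_i\Big(\frac1{\pi_i}-1\Big).$$
Given the pilot, $V_g$ is the variance of $\sum_{i\in g}w_i$.

**Lemma 1.** *For every dataset and every set of marks, the following hold over the randomness of the pilot.*

*(a) $\displaystyle\mathbb E\sum_i\pi_i\le k+1+\sum_i(1-\phi_i)\rho_i$.*

*(b) For each $g\in\mathcal G^+$ and $u>0$, with probability at least $1-e^{-u}$,*
$$V_g\le3c_g+\frac3{\rho_g^2}\Big(u+\log\frac{3K}{\rho_g^2}\Big).$$

Part (a) follows from the potential $\sum_gW_g/\eta_g$. A forgery raises it by at most one in expectation, however many groups contain it. Part (b) holds because $W_g$ grows exponentially when $V_g$ outpaces $c_g$, yet can never exceed $3/2$. The main-round audits are independent given the pilot, so standard empirical process bounds complete the argument.

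## 6. Discussion

**Implications of the results.** The unfairness caused by forged records can be removed at a cost proportional to their number. Protecting many overlapping groups adds only a term of order $\sqrt n$, up to logarithms and the dependence on the groups. In the worst case, checking records already collected is worth $1/\alpha$ times as much as gathering trusted ones. The checks can also be made before a model class is chosen.

**Extensions to other fairness notions.** Theorem 4(b) applies to any measure that is a Lipschitz function of group-conditional probabilities. Examples include equalized odds, accuracy parity and worst-group risk. Our lower bounds, like those of Konstantinov and Lampert, use classifiers that see $x$ but not the protected attribute. Classifiers that see both may need fewer audits.

**Open problems.** We have not closed the factor $\log\kappa$ in Corollary 6. The scoring step takes time linear in $|\mathcal G|$, and we do not know whether an optimization oracle for $\mathcal G$ would suffice. We also assume that audits are always correct. It would be useful to understand adversaries that can deceive the auditor on some records.

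# Supplementary Material

Appendix A proves the results of Section 4. Appendix B proves those of Section 5.

## Appendix A. Lower bounds proofs

We may assume that no record is audited twice.

### A.1 Proof of Theorem 1

Put $\theta=32\gamma$. By (1), $\theta\le1/4$ and $p\theta\le\alpha/4$.

**Construction.** Let $\mathcal X=\{x_+,x_-\}\cup([d]\times\{\pm1\})$. For $\sigma\in\{\pm1\}^d$, define distributions on $\mathcal X$ by
$$\nu(x_\pm)=\frac14,\qquad\nu(j,e)=\frac1{4d},\qquad\nu_\sigma(x_\pm)=\frac{1\pm\theta}4,\qquad\nu_\sigma(j,e)=\frac{1-\theta e\sigma_j}{4d}.$$
Let $h_\sigma$ accept exactly $x_+$ and the points $(j,\sigma_j)$. The class $\mathcal H=\{h_\sigma\}$ has VC dimension $d$. We define $\mathbb P_\sigma$ separately for the two fairness notions.

- *Demographic parity.* With probability $p$, $A=0$ and $X\sim\nu_\sigma$. Otherwise $A=1$ and $X\sim\nu$. The label is $1$ at $x_+$, $0$ at $x_-$, and a fair coin elsewhere.
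- *Equal opportunity.* With probability $p$, $(A,Y)=(0,1)$ and $X\sim\nu_\sigma$. With probability $1/2-p$, $(A,Y)=(1,1)$ and $X\sim\nu$. With probability $1/2$, $(A,Y)=(1,0)$ and $X$ follows $\nu$ with the mass of $x_+$ moved to $x_-$.

**Step 1: success requires correlation with $\sigma$.** Write $\Gamma(h)=h(x_+)-h(x_-)$ and $b_j(h)=h(j,1)-h(j,-1)$. In both cases the two groups have input distributions $\nu_\sigma$ and $\nu$, so
$$\mathcal D(h)=\frac\theta4\Big|\Gamma(h)-\frac1d\sum_j\sigma_jb_j(h)\Big|.\tag{2}$$
In particular, $\mathcal D(h_\sigma)=0$.

Let $\omega(x)=\mathbb P_\sigma(X=x,Y=0)-\mathbb P_\sigma(X=x,Y=1)$. In both cases, $\omega(x_+)\le-1/8$, $\omega(x_-)\ge1/8$ and $|\omega(j,e)|\le p\theta/(4d)$. Hence
$$\mathcal R(h)-\mathcal R(h_\sigma)=\sum_x(h-h_\sigma)(x)\,\omega(x)\ge\frac{1-\Gamma(h)}8-\frac{p\theta}2 .$$
Both $\gamma$ and $p\theta/2$ are at most $1/32$, so a successful learner has $\mathbb E_\sigma\Gamma(\widehat h)\ge1/2$. It also has $\mathbb E_\sigma\mathcal D(\widehat h)\le\theta/32$. By (2),
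$$\frac1d\sum_j\sigma_j\,\mathbb E_\sigma b_j(\widehat h)\ge\frac38\qquad\text{for every }\sigma.\tag{3}$$

**Step 2: the adversary.** Each marked record is replaced by an independent record with $A=0$ and input distribution
$$\nu-\frac{(1-\alpha)p}{\alpha}(\nu_\sigma-\nu).$$
This is a probability distribution because $|\nu_\sigma-\nu|=\theta\nu$ and $p\theta\le\alpha$. The label is generated as for a genuine record with $A=0$ and the same input.

Corrupted records with $A=0$ now have frequency $(1-\alpha)p+\alpha$ and input distribution $\nu$. Thus the law of $S^p$ does not depend on $\sigma$.

Given $S^p$, the marks are independent. Records with $A=1$ are genuine. A record with $A=0$ and input $x$ is genuine with probability $\beta\nu_\sigma(x)/\nu(x)\in\{\beta(1\pm\theta)\}$, where
$$\beta=\frac{(1-\alpha)p}{(1-\alpha)p+\alpha},\qquad\frac\beta{1-\beta}\le\frac p\alpha .$$

**Step 3: information.** Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. The law of an audit's answer differs under $\sigma$ and $\sigma^j$ only if the record has $A=0$ and input $(j,\pm1)$.

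Both probabilities $\beta(1\pm\theta)$ are at least $\beta/2$. Their complements are at least $(1-\beta)/2$, since $\theta\beta/(1-\beta)\le1/4$. Bounding KL divergence by $\chi^2$ divergence, such an audit contributes at most
$$\frac{(2\beta\theta)^2}{\beta(1-\beta)/4}\le\frac{16p\theta^2}{\alpha}.$$
A trusted example contributes at most
$$p\,\chi^2(\nu_\sigma\|\nu_{\sigma^j})=\frac{2p\theta^2}{d(1-\theta^2)}\le\frac{4p\theta^2}d .$$

Let $\mathbb T_\sigma$ be the law of everything the learner sees, including its own coins. Let $m_0\le m$ bound the expected number of audits of records with $A=0$. The chain rule gives
$$\sum_j\mathrm{KL}(\mathbb T_\sigma\|\mathbb T_{\sigma^j})\le16p\theta^2\,(t+m_0/\alpha).$$

Since $|b_j|\le1$, we have $\frac12\sigma_j(\mathbb E_\sigma b_j-\mathbb E_{\sigma^j}b_j)\le\mathrm{TV}(\mathbb T_\sigma,\mathbb T_{\sigma^j})$. Average (3) over $\sigma$, and apply the inequalities of Pinsker and Jensen:
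$$\frac38\le\sqrt{\frac{8p\theta^2(t+m_0/\alpha)}{d}} .$$
With $\theta=32\gamma$, this yields
$$t+\frac{m_0}\alpha\ge2^{-16}\frac d{p\gamma^2}.\tag{4}$$
∎

### A.2 Proof of Theorem 2

Put $\theta=64\gamma$. By (1), $\theta\le1/2$ and $p\theta\le\alpha$. Also $p\le1/8$.

**Construction.** A *cell* is a pair $a=(i,j)\in[\ell]\times[J]$, and $i$ is its *block*. A *transversal* is a set containing one cell from each block. The attribute values are $0$ and the cells. The inputs are $(a,-)$, $(a,+)$ and $(a,*)$ for each cell $a$. The label is $0$ at $(a,-)$ and $1$ at the other inputs.

Define a distribution $Q$ as follows.

- Attribute $0$ has mass $1-2Jp\ge1/2$, spread uniformly over all inputs $(a,-)$ and $(a,+)$.
- Attribute $a$ has masses $\frac p\ell(1,\,1-\frac\theta2,\,\frac\theta2)$ on $(a,-)$, $(a,+)$ and $(a,*)$, respectively.

For a transversal $T$, let the measure $F_T$ put mass $\theta p/\ell$ on the record with attribute $a$ and input $(a,-)$, for each $a\in T$. Set
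$$\mathbb P_T=\frac{Q-F_T}{1-p\theta}.$$

The groups are $\{A=0\}$, with declared size $1/2$, and $\{A\in U\}$ for every transversal $U$, with declared size $p$. These sizes are valid, since $\mathbb P_T(A\in U)\ge2p-p\theta$. As $\mathbb P_T(A\neq0)\le2Jp$, we have $\kappa(\mathbb P_T)\le2+2J$.

Let $h_U$ accept exactly the inputs $(a,+)$ and the inputs $(a,*)$ with $a\notin U$. Put $\mathcal H=\{h_U\}$. A shattered set consists of inputs $(a,*)$, at most one per block, so $\mathrm{VC}(\mathcal H)\le\ell$. Under $\mathbb P_T$, the classifier $h_T$ accepts exactly half the mass of every attribute value. Hence $\mathcal D(h_T)=0$. Moreover, $\mathcal R(h_T)\le p\theta\le1/16$.

The adversary overwrites each marked record with probability $p\theta/\alpha$, using a draw from $F_T/(p\theta)$. Then $S^p\sim Q^n$ for every $T$. Given $S^p$ and $T$, each record in the support of $F_T$ has been overwritten independently with probability $\theta$, and no other record has.

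We let an audit reveal whether the record was overwritten. This only helps the learner, which can simulate the marks of the remaining records by independent coins of bias $(\alpha-p\theta)/(1-p\theta)$.

Draw $T$ uniformly, and let $(i,T_i)$ be its cell in block $i$. Let $m$ be the expected number of audits, averaged over $T$.

**Step 1: accuracy.** For a classifier $h$, let $\tau$ be its acceptance rate on attribute $0$, which does not depend on $T$. Put
$$y_i(h)=\tau-\frac1J\sum_jh((i,j),-)\in[-1,1],\qquad\bar y(h)=\frac1\ell\sum_iy_i(h).$$
The error of $h$ conditional on $A=0$ equals $1/2-\bar y(h)$. A successful learner has expected risk at most $1/8$, and $\mathbb P_T(A=0)\ge1/2$. Therefore
$$\mathbb E\,\bar y(\widehat h)\ge1/4.\tag{5}$$

**Step 2: unfairness.** Define
$$e_a=\frac\ell p\int_{A=a}(h-\tau)\,dQ,\qquad e_a^T=e_a+\theta\big(\tau-h(a,-)\big)\mathbf 1\{a\in T\}.$$
Thus $e_a^T$ is the same integral taken against $Q-F_T$. Each group $\{A\in U\}$ has mass at most $2p$ under $Q-F_T$, so $|\sum_{a\in U}e_a^T|\le2\ell\,\mathcal D(h)$.

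Let $r_i(h,T_i)$ be the maximum minus the minimum of $e_a^T$ over block $i$. Choosing $U$ to consist of the maximizers, and then of the minimizers, gives
$$\frac1\ell\sum_ir_i(h,T_i)\le4\,\mathcal D(h).\tag{6}$$

Put $\tilde r_i=\min\{r_i,3\theta\}$. We claim that, for every fixed $h$,
$$\frac1J\sum_j\tilde r_i(h,j)\ge\theta\,y_i(h).\tag{7}$$
Changing $j$ changes $r_i(h,j)$ by at most $2\theta$. So if some $r_i(h,j)$ exceeds $3\theta$, all of them exceed $\theta$, and (7) holds. Otherwise $\tilde r_i=r_i$. With indices taken cyclically,
$$r_i(h,j)\ge e_{(i,j)}+\theta\big(\tau-h((i,j),-)\big)-e_{(i,j+1)},$$
and averaging over $j$ proves (7).

**Step 3: undetected cells.** Let $E_i$ be the event that the learner audits an overwritten record of block $i$. Consider a second run with the same data and coins, in which every audit of a record whose attribute is in block $i$ is answered "not overwritten". This run, and its output $h^{(i)}$, are independent of $T_i$. Outside $E_i$ we have $h^{(i)}=\widehat h$. By (7),
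$$\mathbb E\,\tilde r_i(\widehat h,T_i)\ge\theta\,\mathbb E\,y_i(h^{(i)})-3\theta\Pr(E_i)\ge\theta\,\mathbb E\,y_i(\widehat h)-5\theta\Pr(E_i).$$
Let $\zeta=\frac1\ell\sum_i\Pr(E_i)$. Using (5), (6) and $\mathbb E\,\mathcal D(\widehat h)\le\theta/64$, we get $1/16\ge1/4-5\zeta$. Hence $\zeta\ge3/80$.

Let $m_i$ be the number of audits in block $i$ in the real run, and fix $q>0$. If $E_i$ occurs and $m_i\le q$, then one of the first $\lfloor q\rfloor$ audits of block $i$ in the second run falls on an overwritten record. Given the second run, each record of block $i$ is overwritten with probability at most $\theta/J$. Markov's inequality and a union bound give
$$\Pr(E_i)\le\frac{\mathbb E\,m_i}q+\frac{q\theta}J .$$
Averaging over $i$ and optimizing $q$ yields $\zeta\le2\sqrt{m\theta/(\ell J)}$. Therefore
$$m\ge\Big(\frac3{160}\Big)^2\frac{\ell J}{\theta}\ge2^{-18}\frac{\ell J}\gamma .$$
Some $T$ attains at least this average. ∎

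### A.3 Proof of Theorem 3

We use the inputs, hypotheses and demographic parity labels of Appendix A.1.

**(a)** Let $J=\lfloor1/(6p)\rfloor\ge1/(12p)$ and $q=p+\alpha/(1-\alpha)\le3p$. The attribute values are $0,1,\dots,J$, and each is a group with declared size $p$.

Fix $j^*\in[J]$. Attribute $j^*$ has mass $p$ and input distribution $\nu_\sigma$. Each other $j\in[J]$ has mass $q$ and input distribution $\nu$. Attribute $0$ has the remaining mass, which is at least $1/2$, and input distribution $\nu$. The adversary acts as in Appendix A.1, giving its forgeries attribute $j^*$.

After corruption, every $j\in[J]$ has mass $(1-\alpha)q$ and input distribution $\nu$. So the law of $S^p$ depends on neither $\sigma$ nor $j^*$. A one-round learner selects its audits from $S^p$ and its own coins alone. If it makes $m$ audits in expectation, some $j^*$ therefore receives at most $m/J$ of them in expectation, for all $\sigma$.

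Fix this $j^*$. Equation (2) and the risk bound are unchanged, and audits of other attributes are always answered "genuine". Thus (4) applies with $t=0$ and $m_0=m/J$, which gives $m\ge2^{-20}\alpha d/(p^2\gamma^2)$.

**(b)** The adversary marks every record with $A=0$, and marks every other record independently with probability $(\alpha-p)/(1-p)$. The number of marks is $\mathrm{Bin}(n,\alpha)$. It replaces each marked record by a fresh draw from $\mathbb P_\sigma(\cdot\mid A=1)$.

The corrupted data is then i.i.d. from this distribution, which does not depend on $\sigma$. It is also independent of the marks and of the overwritten records.

An audit can therefore be simulated from one trusted example $Z$. Mark $Z$ by the rule above. If it is marked, report a forgery with original record $Z$, and otherwise report "genuine". Steps 1 and 3 of Appendix A.1 now give (4) with $m_0=0$ and with $t$ equal to the expected number of audits. ∎

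## Appendix B. Upper bounds proofs

### B.1 Concentration tools

We use two published results.

- *Covering numbers* (Haussler, 1995). Under any probability measure, a binary class of VC dimension at most $d$ has $L_2$ covering number at most $(C/\varepsilon)^{Cd}$ at each radius $\varepsilon\le1$.
- *Talagrand's inequality* (Massart, 2000). Let $M$ be the supremum of the absolute value of a centered sum of independent terms, indexed by a class. Suppose the terms are bounded by $b$ in absolute value and each sum has variance at most $v$. Then $M\le C(\mathbb EM+\sqrt{vu}+bu)$ with probability at least $1-e^{-u}$.

**Lemma 2.** *Let $(U_i,\xi_i)\in\mathcal Z\times[-b,b]$ be independent pairs with $\sum_i\mathbb E\xi_i^2\le v$. Let $\mathcal F$ be a binary class of VC dimension at most $d$. With probability at least $1-e^{-u}$,*
$$\sup_{f\in\mathcal F}\Big|\sum_i\big(\xi_if(U_i)-\mathbb E\,\xi_if(U_i)\big)\Big|\le C\big(\sqrt{v(d+u)}+bu\big).$$

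*Proof.* By symmetrization, the expected supremum is at most $2\,\mathbb E\sup_f|\sum_i\epsilon_i\xi_if(U_i)|$, where the $\epsilon_i$ are independent random signs. Given the pairs, this process is sub-Gaussian for $\|\xi\|_2$ times the $L_2$ metric of the probability measure $\sum_i\xi_i^2\delta_{U_i}/\|\xi\|_2^2$. Dudley's entropy integral and the covering bound show that its expected supremum is at most $C\|\xi\|_2\sqrt d$. Since $\mathbb E\|\xi\|_2\le\sqrt v$, Talagrand's inequality gives the claim. ∎

### B.2 Proof of Lemma 1

Reveal the pilot coins in the order $1,\dots,n$. Then $s_i$ and $\pi_i$ are determined before coin $i$ is revealed. For $g\ni i$, the weight $W_g$ is multiplied, with probability $\rho_i$, by $1+v_{ig}$, where
$$v_{ig}=\frac{\eta_g}{\rho_i}\Big(\frac{\phi_i}{\pi_i}-1\Big).$$
Since $\pi_i\ge\rho_i\ge\rho_g$, we have $v_{ig}\in[0,1/2]$ for a forged record and $v_{ig}\in[-1/2,0]$ for a genuine one. So all weights stay positive.

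The weight $W_g$ can increase only if $\pi_i<1$, and in that case $W_g\le s_i\le\pi_i<1$ before the update. Hence
$$W_g\le3/2\quad\text{at all times.}\tag{8}$$

**(a)** Let $\Phi=\sum_gW_g/\eta_g$, which starts at $1$. Its conditional expected change at step $i$ is $s_i(\phi_i/\pi_i-1)$. There are three cases.

- If $\phi_i=0$, the change is $-s_i\le\rho_i-\pi_i$.
- If $\phi_i=1$ and $\pi_i<1$, then $s_i\le\pi_i$, so the change is at most $1-\pi_i$.
- If $\phi_i=1$ and $\pi_i=1$, the change is $0=1-\pi_i$.

In every case it is at most $\phi_i+(1-\phi_i)\rho_i-\pi_i$. Summing over $i$ and using that $\Phi$ stays positive proves (a).

**(b)** Fix $g$ and a step $i\in g$. The ratio of the old value of $W_g$ to the new one has conditional expectation
$$1-\frac{\rho_iv_{ig}}{1+v_{ig}}\le\exp\Big(-\frac{\rho_iv_{ig}}{1+v_{ig}}\Big).$$
By the ranges of $v_{ig}$ above,
$$\frac{\rho_iv_{ig}}{1+v_{ig}}\ge\frac23\,\eta_g\,\phi_i\Big(\frac1{\pi_i}-1\Big)-2\eta_g(1-\phi_i).$$
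It follows that
$$\frac{\eta_g/K}{W_g}\exp\Big(\frac23\eta_gV_g-2\eta_gc_g\Big),$$
with $V_g$ and $c_g$ summed over the steps so far, is a nonnegative supermartingale starting at $1$. By Markov's inequality and (8), with probability at least $1-e^{-u}$,
$$\frac23\eta_gV_g\le2\eta_gc_g+u+\log\frac{3K}{2\eta_g}.$$
Substituting $\eta_g=\rho_g^2/2$ proves (b). ∎

### B.3 Concentration of the reweighted estimates

**Lemma 3.** *Run the procedure with any $\rho_g\in(0,1]$. Let $\Lambda\ge\log(3K/(\delta\rho_g^2))$ for all $g\in\mathcal G^+$, and let $\mathcal F$ be a binary class of VC dimension at most $d$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and $g\in\mathcal G^+$,*
$$\big|\widehat{\mathbb P}(f\mid g)-\mathbb P(f\mid g)\big|\le C\left(\sqrt{\frac{d+\Lambda}{n\mathbb P(g)}}+\frac{\sqrt{\Lambda(d+\Lambda)}}{\rho_g\,n\mathbb P(g)}\right).$$

*Proof.* Add the constant function $1$ to $\mathcal F$, which raises its VC dimension by at most one. Put $u=\log(3K/\delta)\le\Lambda$. Fix $g$, and write $N=n\mathbb P(g)$. We may assume $N\ge d+\Lambda$, since otherwise the bound is trivial. Decompose
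$$\sum_{i\in g}w_if(Z_i)=\sum_{i\in g}(1-\phi_i)f(Z_i)+\sum_{i\in g}\phi_i\Big(1-\frac{I_i}{\pi_i}\Big)f(Z_i).\tag{9}$$

**Step 1.** The first sum in (9) involves only genuine records. Apply Lemma 2 with $U_i=Z_i^c$ and $\xi_i=(1-\phi_i)\mathbf 1\{Z_i^c\in g\}$. These pairs are independent whatever the adversary does, and we can take $v=N$ and $b=1$. Except with probability $e^{-u}$, the first sum is within $C\sqrt{N(d+\Lambda)}$ of $(1-\alpha)N\,\mathbb P(f\mid g)$ for all $f$. Taking $f=1$ gives $c_g\le CN$.

**Step 2.** By Lemma 1(b), except with probability $e^{-u}$, we have $V_g\le3c_g+6\Lambda/\rho_g^2$.

**Step 3.** Condition on the data, the marks and the pilot. The variables $\xi_i=\phi_i(1-I_i/\pi_i)$, for $i\in g$, are independent and centered. They satisfy $|\xi_i|\le1/\rho_g$ and $\sum_i\mathbb E\xi_i^2=V_g$. By Lemma 2, except with probability $e^{-u}$, the second sum in (9) has absolute value at most $C(\sqrt{V_g(d+\Lambda)}+\Lambda/\rho_g)$ for all $f$.

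**Step 4.** On these three events, the left side of (9) is within
$$\Delta=C\Big(\sqrt{N(d+\Lambda)}+\frac{\sqrt{\Lambda(d+\Lambda)}}{\rho_g}\Big)$$
of $(1-\alpha)N\,\mathbb P(f\mid g)$, for all $f$ including $f=1$. If $\Delta\le N/4$, the denominator of the estimate is at least $N/4$, and its error is at most $8\Delta/N$. If $\Delta>N/4$, the same bound holds trivially.

A union bound over the groups gives failure probability at most $3Ke^{-u}=\delta$. ∎

### B.4 Proofs of the upper bound theorems

The pilot makes $\sum_i\rho_i$ audits in expectation. By Lemma 1(a), the expected total is at most
$$1+\alpha n+\mathbb E\sum_i(2-\phi_i)\rho_i\ \le\ 1+2\alpha n+2n\,\mathbb E_{Z\sim\mathbb P}\max_{g\ni Z}\rho_g .\tag{10}$$

Let $\mathcal F_{\mathcal H}$ consist of the functions $h(x)$ and $\mathbf 1\{h(x)\ne y\}$ for $h\in\mathcal H$. It is a union of two classes of VC dimension at most $d$, so its VC dimension is at most $2d+1$.

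**Proof of Theorem 4.** For (a), insert $\rho_i\le\sqrt{\Lambda/(np)}$ into the left side of (10) to get the first bound. The second follows from the right side, because Jensen's inequality gives $\mathbb E\max_{g\ni Z}p_g^{-1/2}\le\sqrt{\kappa(\mathbb P)}$.

For (b), we have $\rho_g^2\ge1/n$, so Lemma 3 applies. The claim is trivial if $n\mathbb P(g)<d+\Lambda$. Otherwise $\rho_g\ge\sqrt{\Lambda/(n\mathbb P(g))}$, so the second term of Lemma 3 is at most the first.

For (c), apply (b) to $\mathcal F_{\mathcal H}$. Uniformly over $\mathcal H$,
$$|\widehat{\mathcal R}-\mathcal R|\le C\sqrt{\frac{d+\Lambda}n},\qquad|\widehat{\mathcal D}-\mathcal D|\le C\sqrt{\frac{d+\Lambda}{np}} .$$
The excess objective of an empirical minimizer is at most twice the uniform error of the empirical objective. ∎

**Proof of Theorem 5.** Take
$$\delta=\frac\gamma2,\qquad\rho_g=\frac{\gamma p}{p_g},\qquad\Lambda=\log\frac{3K}{\delta\gamma^2p^2},\qquad n=\Big\lceil\frac{C_1(d+\Lambda)}{p\gamma^2}\Big\rceil .$$
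Then $\gamma p\le\rho_g\le1$ and $\rho_gn\mathbb P(g)\ge C_1(d+\Lambda)/\gamma$. For a large enough constant $C_1$, Lemma 3 bounds all estimation errors on $\mathcal F_{\mathcal H}$ by $\gamma/8$, with probability at least $1-\delta$.

The learner minimizes $\widehat{\mathcal R}$ over $\{h\in\mathcal H:\widehat{\mathcal D}(h)\le\gamma/4\}$, and returns any hypothesis if this set is empty. On the event above, every $h^*\in\mathcal H$ with $\mathcal D(h^*)=0$ lies in the set. Hence $\mathcal R(\widehat h)\le\mathcal R(h^*)+\gamma/4$ and $\mathcal D(\widehat h)\le\gamma/2$. The complementary event adds at most $\gamma/2$ to either expectation, so the learner is $\gamma$-successful.

By (10), it makes at most $1+2\alpha n+2n\gamma p\,\kappa(\mathbb P)$ audits in expectation, which is the stated bound. ∎

**Proof of Corollary 6.** The upper bound is Theorem 5, since $\log(K/(p\gamma))\le Cd$.

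For the lower bound, Theorem 1 gives $m^*\ge c\,\alpha d/(p\gamma^2)$, because its distributions have $\kappa(\mathbb P)\le3$. Next, apply Theorem 2 with $J=\lfloor\kappa/2\rfloor-1$ and $\ell=\lfloor d/\log\kappa\rfloor$. These choices satisfy
$$J\ge\max\{2,\kappa/6\},\quad Jp\le\tfrac14,\quad2J+2\le\kappa,\quad1\le\ell\le d,\quad J^\ell+1\le e^d .$$
Hence $m^*\ge c\,d\kappa/(\gamma\log\kappa)$. The larger of the two lower bounds is at least half their sum.

Finally, the ratio of $\kappa/\gamma$ to $\alpha/(p\gamma^2)$ is $\kappa p\gamma/\alpha$. It is at most $1$ if $\gamma\le\alpha$, and by (1) it is always at most $\kappa/128$. This proves the last claim. ∎
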